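# A SHORT PROOF OF EXPONENTIAL SCALARIZATION IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini, Marchi and Martein gave a second order condition under which an efficient point of a twice continuously differentiable multiobjective problem on a compact set maximizes an exponentially weighted sum of the objectives. Their argument tacitly uses two assumptions: the weights are positive, and they are Lagrange multipliers at every feasible point with the same objective values as the given one. If either assumption is omitted, the statement is false.

We prove the theorem, with these assumptions in a weakened form, from one elementary inequality and one convergent sequence. When the weights are positive and the feasible set is convex, our weakened multiplier assumption is also necessary for the conclusion.

## 1. Introduction

An efficient point of a nonconcave multiobjective problem may fail to maximize any weighted sum of the objectives. Cambini, Marchi and Martein [1] replace each term $\lambda_i f_i$ by $\lambda_i f_i e^{-\mu f_i}$. Their main result, [1, Theorem 4.3], asserts that under a second order condition the efficient point maximizes the new sum for a suitable $\mu>0$.

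Their proof has three stages, each with its own compactness argument. The Hessian of the exponential sum is first made negative definite at one point, by a form of the Finsler–Debreu lemma [2]. The parameter is then chosen uniformly over all points with the same image. Finally, local separation in the image space is extended to global separation. Passing from local to global in this way is also the method of Dolgopolik's localization principle for augmented Lagrangians [3], the closest general theory known to us.

The idea of this paper is to remove the exponential at the outset, bounding it by a linear term minus a one-sided square. A single sequence then gives the global result. We need no Hessian of the exponential sum, no lemma on quadratic forms, and no local separation theorem.

The tools are classical. Normalized directions are the standard device for proving second order sufficiency (see Hestenes [5]), and sequences with a growing quadratic penalty appear in McShane [6]. Rockafellar [7] obtained global saddle points of quadratic augmented Lagrangians from second order conditions and a uniqueness assumption. What we add is the reduction of the theorem of [1] to one such argument, together with a correction of its statement.

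The correction cannot be avoided: Section 3.2 gives two counterexamples to the theorem as printed. Both obstructions have known counterparts for augmented Lagrangians, namely vanishing multipliers in exponential penalty functions [3] and the need for one multiplier common to all optimal solutions [4].

## 2. Statement of the problem

Let $X$ be a compact subset of an open set $A\subset\mathbb R^n$, and let $f_1,\dots,f_s$ be twice continuously differentiable on $A$. Consider

$$P:\quad \max\ f(x)=(f_1(x),\dots,f_s(x)),\qquad x\in X.$$

Fix $x^0\in X$ and subtract constants so that $f(x^0)=0$. Put $E=\{x\in X: f(x)=0\}$. The point $x^0$ is *efficient* if every $x\in X$ at which all the $f_i$ are nonnegative belongs to $E$.

Fix $\lambda\in\mathbb R^s_+\setminus\{0\}$ and set

$$I^*=\{i:\lambda_i>0\},\qquad F=\sum_{i\in I^*}\lambda_i f_i,\qquad Z(x)=\{z\in\mathbb R^n:\nabla f_i(x)^Tz=0\ \ \forall i\in I^*\}.$$

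Following [1], we call $\lambda$ a *vector of Lagrange multipliers at $x$* if $\nabla F(x)=0$. The scalar problem is

$$P(\lambda,\mu):\quad \max\ w_\mu(x)=\sum_{i\in I^*}\lambda_i f_i(x)e^{-\mu f_i(x)},\qquad x\in X.$$

Since $w_\mu(x^0)=0$, the point $x^0$ solves $P(\lambda,\mu)$ exactly when $w_\mu\le0$ on $X$.

The second order condition at a point $\bar x$ is

$$z^T\nabla^2F(\bar x)z<0\qquad\forall z\in Z(\bar x),\ z\ne0. \tag{2.1}$$

It holds vacuously when $Z(\bar x)=\{0\}$, so it covers both alternatives considered in [1]. As printed, [1, Theorem 4.3] asserts that $x^0$ solves $P(\lambda,\mu)$ for some $\mu>0$ whenever $x^0$ is efficient, $\nabla F(x^0)=0$, and (2.1) holds at every point of $E$.

We shall also use the first order condition

$$\nabla F(\bar x)^T(x-\bar x)\le0\qquad\text{for all }x\in X\text{ near }\bar x. \tag{2.2}$$

It holds whenever $\lambda$ is a vector of Lagrange multipliers at $\bar x$. At interior points of $X$ the two conditions are equivalent.

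## 3. Exponential scalarization

### 3.1 A quadratic bound

Write $t^-=\max\{-t,0\}$ and set

$$Q=\sum_{i\in I^*}\lambda_i(f_i^-)^2,\qquad S=\{x\in X:Q(x)=0\}=\{x\in X: f_i(x)\ge0\ \ \forall i\in I^*\}.$$

We always have $E\subset S$. If $x^0$ is efficient and all the weights are positive, then $S=E$.

For $\mu\ge0$ we have $te^{-\mu t}\le t-\mu(t^-)^2$. Indeed, for $t\ge0$ this follows from $e^{-\mu t}\le1$, and for $t<0$ it follows on multiplying $e^{-\mu t}\ge1-\mu t$ by $t$. Summing with the weights $\lambda_i$ gives

$$w_\mu\le F-\mu Q. \tag{3.1}$$

It therefore suffices to bound $F$ by a multiple of $Q$.

### 3.2 Two missing assumptions

The proof of [1, Theorem 4.2] lets the term of a negative objective tend to $-\infty$, which requires its weight to be positive. The first example shows what can happen otherwise.

**Example 3.1:** Let $X=[-2,2]$, $f_1(x)=x^3-x^2$, $f_2(x)=-x$ and $x^0=0$. Both objectives are nonnegative only at $0$, so $x^0$ is efficient and $E=\{0\}$. Up to a positive factor, the only vector of multipliers at $0$ is $\lambda=(1,0)$. Condition (2.1) holds because $F''(0)=-2$. Nevertheless $w_\mu(2)=4e^{-4\mu}>0$ for every $\mu$.

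The proof of [1, Theorem 4.1] infers a local maximum from a negative definite Hessian at each point of $E$. This requires a first order condition at each of these points, and not only at $x^0$.

**Example 3.2:** Let $X=[-\tfrac12,2]$, $f_1(x)=x(1-x)$, $f_2(x)=-(1+x)f_1(x)$ and $x^0=0$. On $X$ the objectives have opposite signs or vanish together, so $x^0$ is efficient and $E=\{0,1\}$. Up to a positive factor, the only vector of multipliers at $0$ is $\lambda=(1,1)$, and $Z(0)=Z(1)=\{0\}$. But $w_\mu(1)=0$ and $w_\mu'(1)=F'(1)=1$. Hence, for every $\mu$, the function $w_\mu$ is positive just to the right of $1$.

Both examples satisfy all the printed hypotheses and violate the conclusion. No other choice of weights helps, since optimality of the interior point $x^0$ forces $\nabla F(x^0)=\nabla w_\mu(x^0)=0$.

## 4. Global exponential separation

The following theorem contains the whole argument.

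**Theorem 4.1:** *Suppose that at every $\bar x\in S$ we have $f_i(\bar x)=0$ for all $i\in I^*$, and that (2.1) and (2.2) hold there. Then there exists $\bar\mu>0$ such that $F\le\bar\mu Q$ on $X$. For every $\mu>\bar\mu$, the set of optimal solutions of $P(\lambda,\mu)$ is $S$, which contains $x^0$.*

**Proof:** If there is no such $\bar\mu$, choose for each positive integer $k$ a point $x_k\in X$ with

$$F(x_k)>kQ(x_k)\ge0.$$

Along a subsequence, $x_k\to\bar x\in X$. Since $F$ is bounded on $X$, we get $Q(\bar x)=0$, that is, $\bar x\in S$. Thus $F(\bar x)=0<F(x_k)$, so $r_k=\|x_k-\bar x\|>0$. Along a further subsequence, $(x_k-\bar x)/r_k$ tends to a unit vector $z$. Taylor's formula and (2.2) give

$$0\le k\,\frac{Q(x_k)}{r_k^2}<\frac{F(x_k)}{r_k^2}\le\frac12\,z^T\nabla^2F(\bar x)z+o(1).$$

Hence $z^T\nabla^2F(\bar x)z\ge0$ and $Q(x_k)/r_k^2\to0$.

For $i\in I^*$ we have $f_i(x_k)/r_k\to\nabla f_i(\bar x)^Tz$, so $Q(x_k)/r_k^2\to0$ says that all these limits are nonnegative. Their weighted sum $\nabla F(\bar x)^Tz$ is nonpositive by (2.2), so they all vanish. Thus $z\in Z(\bar x)$, contradicting (2.1).

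Finally, for $\mu>\bar\mu$, (3.1) gives $w_\mu\le(\bar\mu-\mu)Q<0$ on $X\setminus S$, while $w_\mu=0$ on $S$. ♦

Part i) of the next theorem is [1, Theorem 4.3] with its tacit assumptions stated and weakened. Part ii) shows that the first order assumption is sharp.

**Theorem 4.2:** *Let $x^0$ be efficient and let (2.1) hold at every point of $E$. Suppose that all the weights are positive or, more generally, that $S=E$.*

*i) If $\lambda$ is a vector of Lagrange multipliers at every point of $E$, or if merely (2.2) holds at every such point, then $x^0$ is an optimal solution of $P(\lambda,\mu)$ for all sufficiently large $\mu$.*

*ii) Conversely, suppose that $X$ is convex or that $E\subset\operatorname{int}X$. If $x^0$ is an optimal solution of $P(\lambda,\mu)$ for some $\mu$, then (2.2) holds at every point of $E$.*

**Proof:** i) Since $f$ vanishes on $S=E$, Theorem 4.1 applies.

ii) Each $\bar x\in E$ has $w_\mu(\bar x)=0$, so it also maximizes $w_\mu$ on $X$. Moreover $\nabla w_\mu(\bar x)=\nabla F(\bar x)$. For $x\in X$ near $\bar x$, the segment from $\bar x$ to $x$ lies in $X$, and differentiating along it gives (2.2). ♦

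**Remark 4.1:** The same proof describes the remaining case $S\ne E$, which for efficient $x^0$ can arise only when some weight vanishes. Assume (2.1) and (2.2) on $E$ alone. The proof of $F\le\bar\mu Q$ does not use $x^0\in X$, so it applies to any compact $Y\subset X$ disjoint from $S\setminus E$. Hence $w_\mu\le0$ on $Y$ for all large $\mu$. This has two consequences.

- An efficient $x^0$ maximizes $w_\mu$, for large $\mu$, over $\{x\in X:f_j(x)\ge0\ \ \forall j\notin I^*\}$.
- The point $x^0$ solves $P(\lambda,\mu)$ for some $\mu>0$ if and only if some $w_\mu$ with $\mu>0$ is nonpositive on $X\cap U$, for an open set $U\supset S\setminus E$. Necessity is clear. For sufficiency take $Y=X\setminus U$ and note that $w_\mu$ is nonincreasing in $\mu$.

Thus the only remaining obstruction lies at the points of $S\setminus E$, on which the hypotheses of [1] impose no condition. Example 3.1 shows that it can occur.

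We finish with the generalized concave case, [1, Corollary 4.1], in which zero weights are allowed. A function $h$ is *strongly quasi-concave* if $z\ne0$ and $\nabla h(x)^Tz=0$ imply $z^T\nabla^2h(x)z<0$.

**Corollary 4.1:** *Let $A$ be convex and let $\lambda$ be a vector of Lagrange multipliers at $x^0$. Suppose that the $f_i$ with $i\in I^*$ are quasi-concave on $A$, and that at least one of these is strongly quasi-concave. Then $x^0$ is the unique optimal solution of $P(\lambda,\mu)$ for all sufficiently large $\mu$.*

**Proof:** Let $z\in Z(x^0)$, $z\ne0$, and $i\in I^*$. Then $z^T\nabla^2f_i(x^0)z\le0$, since otherwise $f_i(x^0\pm tz)>f_i(x^0)$ for small $t>0$, contrary to quasi-concavity. One of these inequalities is strict, so (2.1) holds at $x^0$.

Suppose that $x\in S$ and $z=x-x^0\ne0$. Quasi-concavity gives $f_i(x^0+tz)\ge0$ for $t\in[0,1]$ and $i\in I^*$. The numbers $\nabla f_i(x^0)^Tz$, $i\in I^*$, are therefore nonnegative, and their weighted sum is zero, so $z\in Z(x^0)$. Now (2.1) gives $F(x^0+tz)<0$ for small $t>0$, a contradiction. Hence $S=\{x^0\}$ and Theorem 4.1 applies. ♦

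**Remark 4.2:** The strongly quasi-concave objective must have positive weight. This is required in [1, Corollary 3.1] but omitted in [1, Corollary 4.1]. In [1, Example 3.2], where $X=[-1,1]$, $f=(x^3,-x)$, $x^0=0$ and $\lambda=(1,0)$, the second objective is strongly quasi-concave, yet $w_\mu(1)>0$ for every $\mu$.
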